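# The Critical Tail Index for Independent Component Analysis using Distance Covariance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In independent component analysis (ICA) one observes a sample $X_1,\dots,X_n$ from
$$X=AS, \tag{1.1}$$
where $A\in\mathbb R^{m\times m}$ is invertible and $S$ has independent components. The aim is to estimate the rows of $W_0=A^{-1}$ up to scale, sign and order. Davis and Fernandes [4] study the estimator $\hat W=\hat O\hat\Sigma_X^{-1/2}$, where $\hat\Sigma_X$ is the sample covariance matrix and $\hat O$ minimizes
$$\mathcal J_n(Y)=\sum_{k=1}^{m-1}\mathcal I_n\big(Y^{(k)},Y^{(>k)}\big),\qquad Y=O\hat\Sigma_X^{-1/2}X, \tag{1.2}$$
over the orthogonal group $\mathcal O(m)$. Here $\mathcal I_n$ is the sample distance covariance. They allow one source, which we call heavy, to have infinite variance, as long as its mean is finite. The other sources are called light.

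The objective (1.2) is not symmetric in the coordinates of $Y$. The minimizer therefore selects an order for the sources, and this order is afterwards discarded. We ask: *where does the minimizer put the heavy source, and does it matter?*

The position turns out to determine the rate of convergence, and even consistency. Let the heavy source have tail index $\alpha\in(0,2)$. If it is placed first, its row of $W_0$ is estimated at rate $n^{-1/2}$. For $m\ge3$, however, it is placed elsewhere with asymptotic probability at least $1/2$, and on that event the error has the exact order shown below.

| Sources | Error in the heavy row | $\hat W$ is consistent |
|---|---|---|
| $m=2$ | $O_P(n^{-1/2})$ | for every $\alpha$ |
| $m=3$ | $n^{\alpha/4+1/\alpha-3/2}/\log n$ | if and only if $\alpha\ge3-\sqrt5$ |
| $m\ge4$ | $n^{\alpha/4+1/\alpha-3/2}$ | if and only if $\alpha>3-\sqrt5$ |

Since $3-\sqrt5\approx0.764$, a finite mean is not needed for consistency. On the other hand, the exponent equals $-\frac12+\frac{(2-\alpha)^2}{4\alpha}$, so for $m\ge3$ the estimator is not $\sqrt n$-consistent for any $\alpha<2$. Davis and Ng [5] apply the method to a disaster series whose estimated tail index is about one. At $\alpha=1$ with four sources the rate is $n^{-1/4}$. We also show that a simple constraint on the order restores the rate $n^{-1/2}$ for every $\alpha$.

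The objective is due to Matteson and Tsay [8], who treat its U-statistic version under finite variance. Jin and Matteson [6] consider symmetric variants, also under finite variance. Martinoli et al. [7] prove asymptotic normality under more than four moments, and note that the heavy-tailed results [4, 5] concern consistency only. That prewhitening can survive heavy tails was shown by Chen and Bickel [2] for a different criterion. We know of no earlier rate, threshold or inconsistency result for (1.2) with a heavy source. We work with i.i.d. observations and regular densities, and in these respects our setting is narrower than that of [4].

Section 2 gives expansions of the distance covariance when one coordinate is a standardized heavy-tailed variable. Section 3 applies them to ICA and contains the main theorem. The technical proofs are in the Appendix.

## 2 Distance Covariance

For $U\in\mathbb R^p$ and $V\in\mathbb R^q$ with joint law $P$, the distance covariance of Székely et al. [9] is
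$$\mathcal I_P(U,V)=\int\frac{|\phi_{U,V}(s,t)-\phi_U(s)\phi_V(t)|^2}{c_pc_q|s|^{p+1}|t|^{q+1}}\,ds\,dt, \tag{2.1}$$
where $\phi$ denotes a characteristic function and $c_p=\pi^{(p+1)/2}/\Gamma((p+1)/2)$. Its value at the empirical measure $P_n$ is $\mathcal I_n$. Given four points, put $a_{ij}=|U_i-U_j|$, $b_{ij}=|V_i-V_j|$ and $\square b=b_{12}-b_{13}-b_{24}+b_{34}$. When $P$ has second moments, the moment formula of [9] reads
$$\mathcal I_P(U,V)=P^4[a_{12}\,\square b]=P^4[b_{12}\,\square a], \tag{2.2}$$
where $P^4$ is the product measure.

**Notation.** Subscripts index observations, and superscripts in parentheses index coordinates. The constants $c,C>0$ may change from line to line. We write $\xi_n\asymp_Pr_n$ if $\xi_n/r_n$ and $r_n/\xi_n$ are both $O_P(1)$. Such a statement holds *on* an event if it holds after the ratios are multiplied by its indicator. Sample covariances have divisor $n$. By homogeneity this does not affect the minimizer.

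Throughout, the sample is i.i.d., $m=d+1\ge2$, and $S=(L,H)\in\mathbb R^d\times\mathbb R$ has independent components satisfying the following conditions.

**(L)** Each $L^{(k)}$ has mean 0 and variance 1, and at most one is normal. For some $\nu\ge1$ we have $\mathbb E e^{c|L|^\nu}<\infty$, and each $L^{(k)}$ has a positive, locally Lipschitz density with $|f_k'(x)|\le C(1+|x|)^{\nu-1}f_k(x)$ a.e.

**(H)** $H$ has a density of bounded variation, and $x^\alpha\mathbb P(|H|>x)$ has a limit in $(0,\infty)$ for some $\alpha\in(0,2)$.

Condition (L) covers the Laplace and logistic laws and finite normal mixtures. It implies that $f_k$ and $f_k'$ are bounded and integrable. Condition (H) covers Pareto, Student and stable laws.

Let $1/\epsilon$ be the sample standard deviation of $H$, and put $h_j=\epsilon H_j$. Fix $\gamma$ with $0<2\gamma<\min\{\alpha/4,(2-\alpha)^2/(4\alpha)\}$, and set
$$\epsilon_n=n^{1/2-1/\alpha},\quad \tau=n^{\alpha/4-1},\quad \omega=n^{-\gamma}\tau,\quad \mu=n^{1/2-2\gamma}\tau,\quad\beta=1-2\gamma .$$
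Let $\lambda=\log n$ if $m=3$, and $\lambda=1$ otherwise. Then $2\beta>\alpha$ and
$$n^{-1}\le\mu n^{-1/2}\le\mu^\beta n^{-1/2}\le\omega\le\tau\le n^{-1/2}. \tag{2.3}$$

The sum $n^{-2/\alpha}\sum H_j^2$ has a positive stable limit, and $\sum|H_j|=O_P(n^{\max(1,1/\alpha)}\log n)$. Hence the event
$$\mathcal E=\Big\{K^{-1}\le\epsilon/\epsilon_n\le K,\quad \tfrac1n\textstyle\sum h_j^2\le2,\quad\tfrac1n\sum|h_j|\le\mu\Big\}$$
has probability arbitrarily close to one for large $K$ and $n$. Comparing $\epsilon$ with $K^{\pm1}\epsilon_n$ and using (H), we also get, for $0\le\delta<1/2$,
$$\sum_j\min(|h_j|^{2\beta},1)=O_P(n^{\alpha/2}),\qquad \#\{j:|h_j|\ge n^\delta\}\asymp_Pn^{\alpha/2-\alpha\delta}. \tag{2.4}$$

We need expansions that are uniform over
$$Z_j=BL_j+\zeta h_j,\qquad \|B-I\|+|\zeta|\le Kn^{-1/2},\qquad|\vartheta|\le Kn^{-1/2},\qquad|\kappa-1|\le K/n, \tag{2.5}$$
where $\zeta,\vartheta\in\mathbb R^d$. Write $\xi\prec r$ if, for all $K,\delta,D>0$,
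$$\mathbb P\big(\mathcal E\cap\{|\xi|>n^\delta r+n^{-D}\text{ for some value of the parameters}\}\big)\to0 .$$

**Theorem 2.1.** *The following hold over the range (2.5).*

*(a) Let $I(B,\zeta,\kappa)$ be the sample distance covariance between two disjoint groups of coordinates of $(Z,\kappa h)$. Then*
$$I(B,\zeta,\kappa)-I(B',\zeta',\kappa')\prec n^{-1/2}\|B-B'\|+\omega|\zeta-\zeta'|+\omega|\kappa-\kappa'| .$$

*(b) For $k<d$,*
$$\mathcal I_n\big(Z^{(k)},(Z^{(>k)},\kappa(h+\vartheta^TZ))\big)-\mathcal I_n\big(Z^{(k)},(Z^{(>k)},\kappa h)\big)-\vartheta_k\Xi_k-\Theta_k\prec\omega|\vartheta| .$$
*Here $\Xi_k$ does not depend on the parameters, and $|\Xi_k|\asymp_P\tau$. The term $\Theta_k=\Theta_k(\kappa,\vartheta)$ vanishes when $\vartheta_k=0$. On $\mathcal E$ we have $\Theta_k\ge c\lambda\vartheta_k^2$ and $\Theta_1\le C\lambda\vartheta_1^2+Cn^{-2}$.*

*(c) Split $Z=(U,V)$ and $\vartheta=(\theta,\eta)$ conformably, with $V$ nonempty. Put $u=\theta/\epsilon$, $v=\eta/\epsilon$ and $T=\mathcal I_n(h+\vartheta^TZ,V)-\mathcal I_n(h,V)$. Then*
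$$T-\epsilon\Lambda(u,v)\prec n^{-1/2}|\eta|+|\theta|/n, \tag{2.6}$$
$$T-\epsilon\Lambda(0,v)-\eta^T\chi(Z)\prec|\theta||v|^2+n^{-1/2}|\eta|\min(1,|v|)+|\vartheta|/n. \tag{2.7}$$
*The function $\Lambda$ is nonrandom, with $\Lambda(u,0)=0$ and $\Lambda(u,v)\ge c|v|^2/(1+|u|+|v|)$. The vector $\chi$ satisfies $\chi(L)=O_P(n^{-1/2})$ and $|\chi(Z)-\chi(Z')|\le\frac Cn\sum|Z_j-Z_j'|$.*

Part (b) explains the threshold. By (2.4), about $n^{\alpha/2}$ of the $h_j$ are as large as the light sources. They give the objective a random slope of order $\sqrt{n^{\alpha/2}}/n=\tau$, which displaces the minimizer by $\tau/\lambda$. A typical $h_j$ has size $\epsilon_n$, and $\tau=\epsilon_n$ exactly when $\alpha^2-6\alpha+4=0$.

## 3 Application to ICA

### 3.1 Prewhitening and the Position of the Heavy Source

Let $\rho$ be the sample covariance of $L$ with $h$, and define
$$\ell_j=(\hat\Sigma_L-\rho\rho^T)^{-1/2}(L_j-\rho h_j).$$
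We have $\mathbb E|\rho|^2=d/n$ and $\hat\Sigma_L=I+O_P(n^{-1/2})$. The vector $(\ell,h)$ is an invertible linear function of $X$ with identity sample covariance. Hence the candidates $Y$ in (1.2) are exactly the vectors $O(\ell,h)$ with $O\in\mathcal O(m)$. Let $\mathcal P$ denote the set of signed permutation matrices.

**Theorem 3.1.** *Suppose that a random $O\in\mathcal O(m)$ satisfies $\mathcal J_n(O(\ell,h))\le\max_{\Pi\in\mathcal P}\mathcal J_n(\Pi(\ell,h))$ with probability tending to one. Then $\operatorname{dist}(O,\mathcal P)=O_P(n^{-1/2})$. The same holds in dimension $d$ with $\hat\Sigma_L^{-1/2}L$ in place of $(\ell,h)$.*

Fix any measurable minimizer of (1.2). The nearest signed permutation places $h$ in some position $p_n$. Exchanging the last two coordinates does not change (1.2), so we count position $m$ as position $m-1$. In particular, $p_n=1$ when $m=2$.

Relabel the light sources and change signs according to this permutation. There are finitely many relabelings and each preserves (L), so all our estimates hold for them simultaneously. The candidate then consists of a vector $Z\in\mathbb R^d$ with one further coordinate $Z^*$ inserted in position $p_n$, where
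$$Z=(I-\vartheta\vartheta^T)^{1/2}R\ell-\vartheta h,\qquad Z^*=\kappa(h+\vartheta^TZ),\qquad\kappa=(1-|\vartheta|^2)^{-1/2}. \tag{3.1}$$
To see this, write the last column of the relabeled matrix as $(-\vartheta,1/\kappa)$ and take the polar decomposition of its upper left block. Conversely, every $R\in\mathcal O(d)$ and $|\vartheta|<1$ gives a candidate.

At the minimizer, $\|R-I\|+|\vartheta|=O_P(n^{-1/2})$. Thus $Z$ has the form (2.5), with
$$B=R\hat\Sigma_L^{-1/2}+O_P(n^{-1}),\qquad\zeta=-B\rho-\vartheta=O_P(n^{-1/2}). \tag{3.2}$$
So the light rows of $W_0$ are always estimated at rate $n^{-1/2}$. The remaining row returns a multiple of
$$H+\Delta_n^TL,\qquad \Delta_n=\frac{B^T\vartheta}{\epsilon(1+\vartheta^T\zeta)},\qquad|\Delta_n|=(1+o_P(1))\frac{|\vartheta|}{\epsilon}. \tag{3.3}$$
Therefore $\hat W$ is consistent, up to the scale, sign and order of its rows, if and only if $\Delta_n\xrightarrow{P}0$. Convergence of the rotation to $\mathcal P$, on which the proof of Theorem 3.2 of [4] rests, does not by itself give this, because $\epsilon\to0$.

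**Theorem 3.2.** *If $m\ge3$, then $\liminf_n\mathbb P(p_n\ge2)\ge1/2$.*

### 3.2 Rate of Convergence and the Critical Index

**Theorem 3.3.** *Assume (L) and (H).*

*(a) On $\{p_n=1\}$, $\Delta_n=O_P(n^{-1/2})$.*

*(b) On $\{p_n\ge2\}$, $|\Delta_n|\asymp_Pn^{\alpha/4+1/\alpha-3/2}/\lambda$.*

*Consequently $\hat W$ is consistent if and only if $m=2$, or $m=3$ and $\alpha\ge3-\sqrt5$, or $m\ge4$ and $\alpha>3-\sqrt5$. It is $\sqrt n$-consistent if and only if $m=2$.*

Below the critical index, $|\Delta_n|\to\infty$ in probability on $\{p_n\ge2\}$. On that event the estimate, with its rows scaled to unit length, is asymptotically singular.

*Proof.* Choose $0<\delta\le\gamma/4$. If $\alpha<1$, require also that $n^{3\delta}\epsilon_n^{1-\alpha}\le1$. Take $D=3+1/\alpha$. We work on an event of probability arbitrarily close to one, on which the $O_P$ and $\asymp_P$ statements hold with fixed constants and the $\prec$ statements hold with this $\delta$ and $D$.

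Let $p=p_n$, and let $(R,\vartheta)$ be the minimizer. Keep $R$ and $p$ fixed, and let $J(\cdot)$ be the objective of (3.1) as a function of $\vartheta$. Split $\vartheta=(\theta,\eta)$ with $\theta\in\mathbb R^{p-1}$.

Passing from $0$ to $\vartheta$ changes $B$ and $\kappa$ by $O(|\vartheta|^2)$, changes $\zeta$ by $O(|\vartheta|)$, and adds $\vartheta^TZ$ to $h$. Theorem 2.1(a) controls the first two changes, and parts (b) and (c) control the last. Also $(\kappa-1)T\prec|\vartheta|/n$, since $T\prec|\vartheta|$ by (2.2). Hence, uniformly in $|\vartheta|\le Kn^{-1/2}$,
$$\Big|J(\vartheta)-J(0)-\sum_{k<p}(\theta_k\Xi_k+\Theta_k)-T(\vartheta)\Big|\le n^\delta\omega|\vartheta|+n^{-D}. \tag{3.4}$$
Moreover, $\chi(Z)=O(n^{-1/2})$, and it varies by only $O(\mu n^{-1/2})=O(\omega)$ as $\vartheta$ varies.

(a) Here $\theta$ is absent. Combine $J(\vartheta)\le J(0)$ with (3.4) and (2.7), and divide by $\epsilon$. This gives
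$$(c-n^{\delta-1/2})\min(|v|,|v|^2)\le Cn^{-1/2}|v|+n^{-1}.$$
So $|v|\le Cn^{-1/2}$, and (a) follows from (3.3).

(b) Put $s=\epsilon+|\vartheta|$. From $J(\vartheta)\le J(0)$, (3.4) and (2.6),
$$|\theta|^2+|\eta|^2/s\le C\big(\tau|\theta|+n^{\delta-1/2}|\eta|+n^{-D}\big).$$
Young's inequality gives
$$|\theta|^2+|\eta|^2/s\le C(\tau^2+n^{2\delta-1}s). \tag{3.5}$$
Since $s\le1$ and $n^{2\delta-1}\le\tau$, we get $s^2\le C(\epsilon^2+\tau^2+\tau s)$, and so $s\le C(\epsilon_n+\tau)$.

Put $E=n^{-\delta}\tau(\tau+|\theta|)$. We claim that $|\eta|\le Cn^{-\delta}\tau$, and that there is $\eta'\in\{0,\eta\}$ such that
$$T(\theta',\eta')\le T(\theta,\eta)+CE\qquad\text{whenever }|\theta'|\le\tau. \tag{3.6}$$
We use the identity $\tau^2=\epsilon_n^\alpha/n$.

If $\alpha<1$, then
$$n^{2\delta-1}s\le Cn^{2\delta}\tau^2(\epsilon_n^{1-\alpha}+n^{-\alpha/4})\le Cn^{-\delta}\tau^2 .$$
So (3.5) gives $|\eta|^2\le Cs\tau^2\le Cn^{-2\delta}\tau^2$. By (2.6) and Young's inequality, $T(\theta,\eta)\ge-CE$ and $T(\theta',0)\le CE$. Thus $\eta'=0$ works.

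If $\alpha\ge1$, then $s\le C\epsilon$ and $\tau^2\le\epsilon_n/n$. So (3.5) gives $|v|^2\le Cn^{2\delta-1}$, whence $|\eta|\le Cn^{\delta-1/\alpha}\le Cn^{-\delta}\tau$. Apply (2.7) at $(\theta,\eta)$ and at $(\theta',\eta)$. The terms $\epsilon\Lambda(0,v)$ cancel, and the terms $\eta^T\chi$ differ by $O(\omega|\eta|)$. The remainders are at most $Cn^{3\delta-1}(\tau+|\theta|)\le CE$. Thus $\eta'=\eta$ works, and the claim is proved.

Now compare the minimizer with $(\theta',\eta')$, where $\theta'=(t,0,\dots,0)$ and $|t|\le\tau$. By (3.4), (3.6) and Theorem 2.1(b),
$$c\lambda|\theta|^2-C\tau|\theta|\le t\,\Xi_1+C\lambda t^2+Cn^{-\delta}\tau^2 .$$
Taking $t=0$ gives $|\theta|\le C\tau/\lambda$. Taking $t=-c_0\operatorname{sgn}(\Xi_1)\tau/\lambda$ with $c_0$ small makes the right side at most $-c\tau^2/\lambda$, which forces $|\theta|\ge c\tau/\lambda$. Since $|\eta|=o(\tau/\lambda)$, (3.3) yields $|\Delta_n|\asymp_P\tau/(\lambda\epsilon_n)$. This is (b).

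The final assertions follow from Theorem 3.2, because the exponent in (b) equals
$$\frac{\alpha^2-6\alpha+4}{4\alpha}=-\frac12+\frac{(2-\alpha)^2}{4\alpha}.\qquad\square$$

### 3.3 An Ordered Estimator

The heavy source can be forced into first position without knowing $\alpha$. Let $\hat W^\circ$ be obtained by minimizing (1.2) over those $O$ for which $n^{-2}\sum_{i,j}|Y_i^{(k)}-Y_j^{(k)}|$ is smallest at $k=1$.

**Theorem 3.4.** *Under (L) and (H), $\hat W^\circ$ is $\sqrt n$-consistent for every $m\ge2$ and every $\alpha\in(0,2)$.*

*Proof.* Uniformly over (2.5), the mean absolute difference of $Z^*$ is $O_P(\mu)$, while those of the coordinates of $Z$ converge to positive constants. So, with probability tending to one, a candidate within $O(n^{-1/2})$ of $\mathcal P$ is feasible exactly when the heavy source is first. Theorem 3.1 therefore applies to the constrained minimizer, which must have $p_n=1$. The proof of Theorem 3.3(a) used only the competitor $(R,0)$, and this competitor is feasible. □

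## A Appendix: Proofs

We begin with versions of two classical tools, Hoeffding's decomposition and Le Cam's change of measure. For a kernel $g(y_1,\dots,y_r)$ and a probability measure $Q$, the *projection* $g_i$ is obtained by integrating every argument except the $i$th against $Q$.

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be independent, with empirical measure $P_n$, and let $Q=\mathbb EP_n$. Suppose that $|g|\le\prod_{i\le r}G_i(y_i)$, where $\|G_i(Y_j)\|_q\le C_qw_{ij}$ for all $q<\infty$. Put $\bar w_i=(\frac1n\sum_jw_{ij}^2)^{1/2}$ and $\bar w=\prod_i\bar w_i$. Then for all $q<\infty$,*
$$\|P_n^rg-Q^rg\|_q\le C_q'\bar wn^{-1/2},\qquad\Big\|P_n^rg-Q^rg-\sum_i(P_n-Q)g_i\Big\|_q\le C_q'\bar wn^{-1}.$$

*Proof.* Expand $(Q+(P_n-Q))^r$. It suffices to bound a term with $s$ factors $P_n-Q$ by $C\bar wn^{-s/2}$. Integrating argument $i$ against $Q$ costs a factor $C\bar w_i$, so we may assume $s=r$.

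Write $P_n-Q=\frac1n\sum_j(\delta_{Y_j}-\mathbb E\delta_{Y_j})$. For even $q$, the $q$th moment is $n^{-sq}$ times a sum over $sq$ indices. A summand vanishes if some index occurs only once. Otherwise Hölder's inequality bounds it by a constant times the corresponding product of the $w_{ij}$. For each pattern of coincidences, the sum of these products is bounded by a product over blocks. A block of size at least two contributes $\sum_j\prod w_{ij}\le\prod(\sqrt n\,\bar w_i)$. The moment is therefore at most $C\bar w^qn^{-sq/2}$. □

We call $\sum_i(P_n-Q)g_i$ the *linear term*. Unless stated otherwise, we condition on $\mathbf H=(H_1,\dots,H_n)$, assume $\mathcal E$, and take $Y_j=(L_j,h_j)$. Then $Q$ is the product of the law of $L$ and the empirical law of $h$. Its coordinates are independent, and $|\phi_h'|\le\mu$.

We write $y_i=(z_i,x_i)$, $z_{12}=z_1-z_2$ and $x_{12}=x_1-x_2$. A factor $(1+|x_i|)(1+|z_i|)^C$ has $\bar w_i=O(1)$. Write $\xi=O_*(r)$ if $\|\xi1_{\mathcal E}\|_q\le C_qr$ for every $q$ and every nonrandom parameter value.

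**Lemma A.2.** *Let $B,\zeta$ be nonrandom and as in (2.5). For every measurable $\Phi\ge0$ and large $n$, on $\mathcal E$,*
$$\mathbb E[\Phi(Z_1,\dots,Z_n,\mathbf H)\mid\mathbf H]\le C\,\mathbb E[\Phi(L_1,\dots,L_n,\mathbf H)^2\mid\mathbf H]^{1/2}.$$

*Proof.* Let $\pi_j$ be the ratio of the conditional densities of $Z_j$ and $L_j$. Since $|h_j|\le\sqrt{2n}$, condition (L) gives
$$|\log\pi_j(z)|\le Cn^{-1/2}(1+|z|+|h_j|)(1+|z|)^{\nu-1}.$$
Using $|e^t-1|\le|t|e^{|t|}$ and the exponential moment, we get $\mathbb E(\pi_j(L)-1)^2\le C(1+h_j^2)/n$. So the joint likelihood ratio has second moment at most $\prod_j(1+C(1+h_j^2)/n)\le e^{3C}$. Apply the Cauchy–Schwarz inequality. □

Thus a bound $O_*(r)$ proved at $Z=L$ holds at each $Z$ in (2.5). The statistics and bounds for which we assert $\prec$ are Lipschitz in their parameters, with constant $n^C$, with probability tending to one. The parameter sets have fixed dimension and diameter at most $n^C$. Markov's inequality with large $q$ and a union bound over a net of polynomial size therefore turn $O_*(r)$ into $\prec r$. We use this without further comment.

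We record three more facts. First, the triangle inequality gives
$$|\square b|\le2\min(b_{14},b_{23}). \tag{A.1}$$
Second, $\square b$ has mean zero given any one argument. Hence:

**(D)** If $f_{12}$ and $b$ depend on independent groups of coordinates, all projections of $f_{12}\,\square b$ vanish.

Third, for a subvector $V\in\mathbb R^l$ of $L$, put
$$\Gamma_V(y)=\int\frac{|\phi_V(t+y)-\phi_V(t)\phi_V(y)|^2}{c_l|t|^{l+1}}dt .$$
Then
$$\Gamma_V(y)\le C\min(|y|^2,1),\qquad\Gamma_V(y)\ge c|y|^2\ \text{ for }|y|\le c. \tag{A.2}$$
For the upper bound, the numerator is at most $(1-|\phi_V(t)|^2)(1-|\phi_V(y)|^2)$. For the lower bound, the difference inside it is $y^T\nabla\phi_V(t)+O(|y|^2)$, and $\nabla\phi_V(t)=-t+o(|t|)$.

*Proof of Theorem 2.1(a).* Take $Z=L$, and add $t$ times a coordinate $y^{(l)}$ of $(L,h)$ to one coordinate of one group. Let $b$ be the distance in the other group. By (2.2) and the symmetry $(1,3)\leftrightarrow(2,4)$, the derivative at $t=0$ is
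$$2P_n^4\big[s_{12}\,y_1^{(l)}\,\square b\big],$$
where $s_{12}$ is antisymmetric, is bounded by one, and depends only on the first group.

Given $y_1$, the factors $s_{12}$ and $\square b$ are independent. So the first projection vanishes, and hence so does the $Q^4$-integral. By (A.1) the kernel is at most $C|y_1^{(l)}|(1+|y_2|)(1+|y_3|)$, so the other projections are at most $C(1+|y|)\,Q|y^{(l)}|$. By Lemma A.1 the derivative is $O_*(n^{-1/2}Q|y^{(l)}|+n^{-1})$. This is $O_*(n^{-1/2})$ if $y^{(l)}$ is light, and $O_*(\omega)$ if $y^{(l)}=h$.

Along the segment joining the two parameter values,
$$\dot Z=\dot BB^{-1}Z+(\dot\zeta-\dot BB^{-1}\zeta)h,$$
and the last coordinate has derivative $\dot\kappa h$. Apply Lemma A.2 at each point of the segment, and integrate using Minkowski's inequality. □

*Proof of Theorem 2.1(b).* Take $Z=L$ first. Let $V=L^{(>k)}\in\mathbb R^l$ with $l=d-k$, and let $a$ and $b$ be the distances in $L^{(k)}$ and $V$. With $w=\vartheta^Tz_{12}$, the difference of the two distance covariances is $P_n^4[f_{12}\square a]$, where
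$$f_{12}=\sqrt{b_{12}^2+\kappa^2(x_{12}+w)^2}-\sqrt{b_{12}^2+\kappa^2x_{12}^2}.$$
Since $|f_{12}|\le2|w|$, Lemma A.1 expresses this as the sum of $\Theta_k:=Q^4[f_{12}\square a]$, the linear term, and $O_*(|\vartheta|/n)$.

**The term $\Theta_k$.** The distance covariance under $Q$ vanishes at $\vartheta=0$. So (2.1) gives, with $\vartheta'=\kappa\vartheta$,
$$\Theta_k=\iint\Gamma_{L^{(k)}}(r\vartheta_k')\,|\phi_h(\kappa r)|^2\,|\phi_{L^{(<k)}}(r\vartheta'_{<k})|^2\,\frac{|\phi_V(t+r\vartheta'_{>k})|^2\,dt\,dr}{c_{l+1}(|t|^2+r^2)^{(l+2)/2}}.$$
This is zero if $\vartheta_k=0$. On the region $|t|\le c$, $1\le r\le c/\mu$, the three characteristic functions are bounded away from zero. Hence (A.2) gives
$$\Theta_k\ge c\vartheta_k^2\int_1^{c/\mu}r^{-l}dr\ge c\lambda\vartheta_k^2 .$$
Since $\phi_V\in L^2$, the integral over $t$ is at most $C\min(r^{-2},|r|^{-l-2})$. Splitting at $|r|=n$ gives
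$$\Theta_k\le C\vartheta_k^2\Big(1+\int_1^nr^{-l}dr\Big)+Cn^{-2}.$$
For $k=1$ we have $l=m-2$, and the stated upper bound follows.

**The linear term.** Let $\psi(b,x)=x/\sqrt{b^2+x^2}$. Then $|x\,\partial_x\psi|\le1$ and
$$|\psi(b,x)-\psi(b,x')|\le2(|x-x'|/b)^\beta. \tag{A.3}$$
Therefore
$$|f_{12}-w\psi(b_{12},x_{12})|\le2|w|^{1+\beta}b_{12}^{-\beta}+C|w|/n .$$
Each projection integrates out at least one of $V_1,V_2$, and $\sup_v\mathbb E|v-V|^{-\beta'}<\infty$ for $0<\beta'<1$. By Hölder's inequality and (2.3), replacing $f_{12}$ with $w\psi(b_{12},x_{12})$ changes the linear term by $O_*(\omega|\vartheta|)$.

The third and fourth projections of $w\psi(b_{12},x_{12})\square a$ vanish, because $x_{12}$ is symmetric and $\psi$ is odd in $x$. Let $\tilde a_{12}$ be the integral of $\square a$ over arguments 3 and 4. It has mean zero in each argument, so only the $k$th coordinate of $z_{12}$ contributes to the first two projections. Both equal
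$$\vartheta_k\,\varphi(z^{(k)})\,\frac1n\sum_i\Psi(z^{(>k)},x-h_i),$$
where
$$\varphi(t)=-\mathbb E[\tilde a(t,L^{(k)})L^{(k)}],\qquad\Psi(v,x)=\mathbb E\psi(|v-V|,x).$$
The function $\varphi$ is bounded and Lipschitz, and $\mathbb E\varphi(L^{(k)})=0$. It is nonconstant, since $\varphi'(t)=2\mathbb E[L^{(k)};L^{(k)}>t]>0$.

By (A.3), the average over $i$ differs from $\Psi(z^{(>k)},x)$ by at most $C\mu^\beta$. So the linear term is $\vartheta_k\Xi_k(L)+O_*(\omega|\vartheta|)$, where
$$\Xi_k(Z)=\frac2n\sum_j\varphi(Z_j^{(k)})\,\Psi(Z_j^{(>k)},h_j).$$
Lemma A.2 gives the expansion at a general $Z$, with $\Xi_k(Z)$ in place of $\Xi_k(L)$.

Write $\Psi(v,x)=\int\psi(|y|,x)f_V(v-y)dy$, where $f_V$ is the density of $V$. Since $f_V$ and $\nabla f_V$ are bounded and integrable, $|\Psi|+|\nabla_v\Psi|\le C\min(|x|^\beta,1)$. Hence
$$|\Xi_k(Z)-\Xi_k(L)|\le Cn^{-3/2}\sum_j\big(|h_j|^\beta|L_j|+|h_j|\big)=O_*(\omega),$$
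and we may take $\Xi_k=\Xi_k(L)$.

Given $\mathbf H$, the variable $n\Xi_k$ is a sum of independent, centered, uniformly bounded terms. Its conditional variance is $\asymp_Pn^{\alpha/2}$. This follows from (2.4), the upper bound on $\Psi$, and $|\Psi(v,x)|\ge\Psi(v,1)>0$ for $|x|\ge1$. Lindeberg's theorem now gives $|\Xi_k|\asymp_P\tau$. □

*Proof of Theorem 2.1(c).* By homogeneity $T=\epsilon\Upsilon$, where
$$\Upsilon=\mathcal I_n(H+u^TU+v^TV,V)-\mathcal I_n(H,V).$$
We treat $u$ and $v$ as nonrandom parameters of size at most $n^C$ and take $Z=L$. In this proof we apply Lemma A.1 *unconditionally* to $Y_j=(L_j,H_j)$, so that $Q$ is the law of $S$.

Let $b$ be the distance in $V$, and put $w=u^T(U_1-U_2)$, $w'=v^T(V_1-V_2)$ and $x=H_1-H_2$. Then $\Upsilon=P_n^4[f\,\square b]$, where $f=|x+w+w'|-|x|$. The bound $|f|\le|w|+|w'|$ does not involve $H$. So $\Upsilon$ is the sum of $\Lambda(u,v):=Q^4[f\square b]$, the linear term, and $O_*((|u|+|v|)/n)$.

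By (2.1),
$$\Lambda(u,v)=\int|\phi_H(r)|^2\,|\phi_U(ru)|^2\,\Gamma_V(rv)\,\frac{dr}{\pi r^2}.$$
To justify this formula, truncate $H$ and use dominated convergence on both sides. Clearly $\Lambda(u,0)=0$. Restricting the integral to $|r|\le c/(1+|u|+|v|)$ and using (A.2) gives the lower bound on $\Lambda$. By (H), $|\phi_H(r)|\le C/|r|$, so
$$|\Lambda(u,v)-\Lambda(0,v)|\le C|v|^2\int\min(r^2|u|^2,1)\frac{dr}{r^2}\le C|u||v|^2. \tag{A.4}$$

Write $f=f_1+f_2+f_3$, where $f_1=|x+w|-|x|$ and $f_2=|x+w'|-|x|$. By (D), $f_1$ contributes nothing to the linear term. Since $|f_2+f_3|\le|w'|$, (2.6) follows.

For (2.7), direct calculation gives
$$\int|f_3|\,dx=2|ww'|,\qquad\int|f_2-w'\operatorname{sgn}x|\,dx=w'^2,\qquad|f_2-w'\operatorname{sgn}x|\le2|w'|.$$
Each projection integrates out at least one of $H_1,H_2$, and $H$ has a bounded density. So replacing $f$ with $w'\operatorname{sgn}x$ changes the linear term by
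$$O_*\big(n^{-1/2}\{|u||v|+\min(|v|,|v|^2)\}\big).$$
The linear term of $w'\operatorname{sgn}(x)\square b$ is $v^T\chi$, where
$$\chi(Z)=-\frac2n\sum_j(2F_H(H_j)-1)\int y\,\tilde b(V_j,y)f_V(y)\,dy .$$
Here $F_H$ is the distribution function of $H$, and $\tilde b$ is defined as $\tilde a$ was. The summands are Lipschitz in $V_j$, and at $Z=L$ they are i.i.d. and centered. This gives the stated properties of $\chi$. Finally, (A.4) and $2n^{-1/2}|v|\le|v|^2+n^{-1}$ give (2.7). □

*Proof of Theorem 3.1.* For $\|M\|\le2$, let $J_n(M)=\mathcal J_n(M(L,h))$. Let $J_Q(M)$ be its counterpart under $Q$, and put $G=J_n-J_Q$ and $\varrho(M)=\operatorname{dist}(M,\mathcal P)$. Write $(\ell,h)=M_n(L,h)$, so that $M_n=I+O_P(n^{-1/2})$.

**Fluctuations.** By (A.1), (D) and Lemma A.1, $J_n(\Pi)=G(\Pi)=O_*(1/n)$ for $\Pi\in\mathcal P$. The increment of each summand of the objective from $M'$ to $M$ has kernel
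$$(a^M-a^{M'})_{12}\,\square b^M+(b^M-b^{M'})_{12}\,\square a^{M'}.$$
By (A.1) this is at most $C\|M-M'\|\prod_i(1+|y_i|)$. Hence $G(M)-G(M')=O_*(n^{-1/2}\|M-M'\|)$.

We use the following chaining bound [10, Theorem 2.2.4]. If a continuous process on a bounded subset of $\mathbb R^k$ has increments that are $\sigma$-Lipschitz in $L^q$ for some $q>k$, then its expected oscillation on a set of diameter $r$ is at most $C\sigma r$. It gives
$$\mathbb E\sup_{\varrho(M)\le r}|G(M)|\le C(rn^{-1/2}+n^{-1}).$$
Summing over $r=2^in^{-1/2}$ with weights $2^{-3i/2}$, we obtain, uniformly in $M$,
$$|G(M)|\le O_P(n^{-1})\,(1+\sqrt n\,\varrho(M))^{3/2}. \tag{A.5}$$

If $M$ is nonrandom and $M(L,h)=(Z,h)$ with $Z$ as in (2.5), then Lemma A.2 gives
$$J_Q(\Pi M)\le\mathbb E\big[J_n(\Pi M)+|G(\Pi M)|\;\big|\;\mathbf H\big]\le C/n .$$
This bound is uniform over such $M$. Together with (A.5), it shows that $J_n(\Pi M_n)=O_P(1/n)$.

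**Identification.** Let $\xi^Q(M)$ collect the $m-1$ differences of characteristic functions that appear in $J_Q(M)$. Restrict them to frequencies in the unit ball, and use the unweighted $L^2$ norm there. Then $J_Q\ge c\|\xi^Q\|^2$. Define $\xi^0$ in the same way from the law of $(L,0)$. We claim that
$$\|\xi^0(O)\|\ge c\varrho(O),\qquad O\in\mathcal O(m). \tag{A.6}$$

Suppose $\xi^0(O)=0$. By analyticity, $O(L,0)$ has independent coordinates. Its covariance matrix is $I-oo^T$, where $o$ is the last column of $O$, so $o$ is a signed coordinate vector. An orthogonal matrix that preserves independence of nondegenerate components, at most one of them normal, is a signed permutation [3, Theorem 11]. Hence $O\in\mathcal P$.

Next let $\phi_k$ be the marginal characteristic functions of $\Pi(L,0)$, and let $N$ be antisymmetric. Differentiate $\xi^0(e^{xN}\Pi)$ at $x=0$. At frequency $s$ in coordinate $k$ and $t$ in coordinate $l>k$, the result is
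$$N_{kl}\{s\phi_k(s)\phi_l'(t)-t\phi_k'(s)\phi_l(t)\}.$$
If the braces vanished near the origin, then $\phi_k'(s)/(s\phi_k(s))$ and $\phi_l'(t)/(t\phi_l(t))$ would equal the same constant. Both coordinates would then be normal with the same, possibly zero, variance, which is impossible. So the derivative of $\xi^0$ is injective at each point of $\mathcal P$, and compactness gives (A.6).

The difference $\xi^Q-\xi^0$ vanishes on $\mathcal P$ and has derivative $O(\mu)$, because $|\phi_h'|\le\mu$. Therefore
$$\|\xi^Q(OM_n)\|\ge(c-C\mu)\varrho(O)-C\|M_n-I\| .$$
Combining this with (A.5) and the hypothesis gives
$$n\varrho(O)^2\le O_P(1)(1+\sqrt n\varrho(O))^{3/2},$$
so $\varrho(O)=O_P(n^{-1/2})$. Deleting the coordinate $h$ throughout proves the second assertion. □

*Proof of Theorem 3.2.* Let $\tilde Z=\tilde R\hat\Sigma_L^{-1/2}L$ minimize the objective of the light sources alone over $\tilde R\in\mathcal O(d)$. We choose it as a function of $L_1,\dots,L_n$, so that it is independent of $\mathbf H$. By Theorem 3.1, after relabeling, $\tilde Z=\tilde BL$ with $\tilde B=I+O_P(n^{-1/2})$.

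With $V=Z^{(>1)}$, the cost of inserting $h$ in second position is
$$F(Z)=\mathcal I_n(Z^{(1)},(h,V))-\mathcal I_n(Z^{(1)},V)+\mathcal I_n(h,V).$$
Put $r_n=\tau n^{-1/2-\gamma/2}$. On $\{p_n=1\}$, drop the first, nonnegative, term of the objective. Then (3.2) and Theorem 2.1(a) show that the minimum of (1.2) is at least $\mathcal J_n(\tilde Z)-o_P(r_n)$. By the same estimates, the candidate $(\tilde R,0)$ with $h$ second has objective $\mathcal J_n(\tilde Z)+F(\tilde Z)+o_P(r_n)$. Hence
$$F(\tilde Z)\ge-o_P(r_n)\quad\text{on }\{p_n=1\}. \tag{A.7}$$
It therefore suffices to find $\sigma>0$ with $r_n/\sigma=O_P(1)$ such that $F(\tilde Z)/\sigma$ converges in law to $N(0,1)$.

**Reduction to a permutation statistic.** Let $a$ and $b$ be the distances in $Z^{(1)}$ and $V$, and let $(A_{ij})$ be the matrix $(a_{ij})$ centered by rows and columns. Put $g(b,x)=\sqrt{b^2+x^2}-b-|x|$, with $g(b,\infty)=-b$, and define
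$$d_j(x)=\frac2{n^2}\sum_iA_{ij}\,g(b_{ij},x).$$
Up to errors bounded by $2\min(|x_1|,|x_2|)\le2|x_1x_2|^{1/2}$,
$$\sqrt{b^2+x_{12}^2}-b=g(b,x_1)+g(b,x_2)+|x_1|+|x_2|,\qquad|x_{12}|=|x_1|+|x_2| .$$
The terms $|x_1|$ and $|x_2|$ contribute nothing to (2.2). By (D) and Lemma A.1, the errors contribute $O_*(\mu/n)$. Thus
$$F(Z)-\sum_jd_j(h_j)\prec\mu/n. \tag{A.8}$$

We have $|g(b,x)|\le(1+b)\min(|x|,1)$ and $|g(b,x)+b|\le b^2/|x|$. We claim that, uniformly in $j$ and $|x|\le n$,
$$d_j(x)\prec\frac{\min(|x|,1)}{n^{3/2}},\qquad\sum_jd_j(x)\prec\frac{\min(|x|,1)}n,\qquad d_j(x)-d_j(\infty)\prec\frac{n^{-3/2}}{1+|x|}. \tag{A.9}$$
The middle bound follows from (D) and Lemma A.1. For the other two, $\frac n2d_j(x)$ is the $P_n^3$-integral of $g(b_{12},x)\square a$ with its second argument fixed at observation $j$. Its $Q^3$-integral is zero by (D). Terms in which another index equals $j$ form a fraction $O(1/n)$ of the sum. Lemma A.1, applied conditionally on $L_j$, bounds the rest.

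**Nondegeneracy.** We show that at $Z=\tilde Z$,
$$\Big(n^2\sum_jd_j(\infty)^2\Big)^{-1}=O_P(1). \tag{A.10}$$
For a bounded Lipschitz function $w$, put $\varphi_1(t)=\mathbb E[w(L^{(1)})\tilde a(t,L^{(1)})]$. Let $\varphi_2(v)$ be $\mathbb E|v-L^{(>1)}|$ minus its mean under the law of $L^{(>1)}$. Both functions are centered and have bounded continuous derivatives. Choose $w\not\equiv0$ satisfying the three linear constraints
$$\mathbb Ew(L^{(1)})=\mathbb E\varphi_1'(L^{(1)})=\mathbb E[L^{(1)}\varphi_1(L^{(1)})]=0 .$$
Then $\varphi_1''=2wf_1\not\equiv0$. So $\Phi(z)=\varphi_1(z^{(1)})\varphi_2(z^{(>1)})$ has mean zero and positive variance under the law of $L$. The constraints also give $\mathbb E[\nabla\Phi(L)L^T]=0$.

The second and third projections of $w(z_2^{(1)})b_{12}\square a$ vanish, and the first and fourth add up to $\Phi$. Hence
$$\frac12\sum_jw(Z_j^{(1)})\,d_j(\infty)+\frac1n\sum_j\Phi(Z_j)\prec\frac1n .$$
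By the mean value theorem, the law of large numbers and $\mathbb E[\nabla\Phi(L)L^T]=0$,
$$n^{-1/2}\sum_j\Phi(\tilde BL_j)=n^{-1/2}\sum_j\Phi(L_j)+o_P(1).$$
For each of the finitely many relabelings, the right side has a nondegenerate normal limit. So $|\sum_jw(\tilde Z_j^{(1)})d_j(\infty)|\asymp_Pn^{-1/2}$, and the Cauchy–Schwarz inequality gives (A.10).

**Normal approximation.** Condition on $L_1,\dots,L_n$ and on the unordered values of $H_1,\dots,H_n$. The assignment of these values to the indices is then a uniform permutation. Let $(\hat d_{jl})$ be the matrix $(d_j(h_l))$, evaluated at $\tilde Z$ and centered by rows and columns.

The statistic $\sum_jd_j(h_j)$ has conditional mean $\frac1n\sum_{j,l}d_j(h_l)$, which is $\prec\mu/n$ by (A.9). Its conditional variance is $\sigma^2=\frac1{n-1}\sum_{j,l}\hat d_{jl}^2$. By Bolthausen's theorem [1], the Kolmogorov distance of the standardized statistic from $N(0,1)$ is at most
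$$\frac{C}{n\sigma^3}\sum_{j,l}|\hat d_{jl}|^3\le\frac C\sigma\max_{j,l}|\hat d_{jl}| .$$

By (A.9), $\max|\hat d_{jl}|\prec n^{-3/2}$. Also $\hat d_{jl}-d_j(\infty)\prec n^{-3/2-\gamma/2}$ whenever $|h_l|\ge n^{\gamma/2}$. By (2.4), the number of such columns is $\asymp_Pn^{\alpha/2-\alpha\gamma/2}$. With (A.10), this gives $n^{\alpha/2-3-\gamma}/\sigma^2=O_P(1)$, that is, $r_n/\sigma=O_P(1)$.

Both $n^{-3/2}$ and $\mu/n$ are smaller than $r_n$ by a power of $n$. So the Kolmogorov distance tends to zero in probability, and the conditional mean and the error in (A.8) are $o_P(\sigma)$. Hence $F(\tilde Z)/\sigma$ converges in law to $N(0,1)$, and (A.7) gives $\limsup_n\mathbb P(p_n=1)\le1/2$. □
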